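# A short convergence proof for bounded iterates of a semi-infinite programming method for transient stability constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Tong, Wu and Zhou (Comput. Optim. Appl. 45:495–520, 2010) solve optimal power flow with transient stability constraints by an iterative method for semi-infinite programming. Their main theorem states that a bounded infinite sequence of iterates has a subsequence converging to a Karush-Kuhn-Tucker (KKT) point. This paper gives a short proof for continuously differentiable data, with the multipliers bounded in total mass, as the original proof also requires. One limit relation in $R^{n+1}$, where $n$ is the number of variables, yields both the KKT system for the limiting multiplier and a KKT system with at most $n$ of the time-dependent constraints. An example shows that the theorem is false if multiplier vectors of growing length are bounded only in the Euclidean norm.

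**Keywords** Optimal power flow · Transient stability constraint · Semi-infinite programming · Global convergence · Carathéodory's theorem

## 1 Introduction

After a disturbance, the state $(x(t),y(t))$ of a power system with control $\bar z$ is governed by

$$\dot x=F(x,y,\bar z),\qquad G(x,y,\bar z)=0,\qquad x(0)=\bar x. \tag{1.1}$$

Optimal power flow with transient stability constraints (OTS) asks for the cheapest steady state $w=(\bar x,\bar y,\bar z)\in R^n$ whose trajectory obeys limits $H(x,y,\bar z)\le0$ throughout $[0,T]$. Chen et al. [4] eliminated the trajectory and obtained a semi-infinite programming (SIP) problem in $w$. Tong, Wu and Zhou [10] adapted the method of Wu, Li, Qi and Zhou [11] to this problem. Their Theorem 3.1 asserts that a bounded infinite sequence of iterates has a subsequence converging to a KKT point.

The proof in [10] first studies the inner loop. It then assumes that the multipliers converge weakly as measures and estimates the stationarity equation term by term. The existence of a finitely supported multiplier at the limit, which the KKT system in [10] requires, is not derived.

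Related limits have been studied for other methods. Okuno and Fukushima [6, Theorems 2 and 3] pass to weak limits of measures for convex constraints, and describe finitely supported limits when the supports have bounded size. Seidel and Küfer [9, Theorem 3.6] match the active indices of the iterates with those of the limit, under the reduction ansatz and a constraint qualification.

The closest recent work is that of Bigi and Tomassini [1, Propositions 5 and 7]. They prove that stationarity survives in the limit when the multipliers are bounded, even for nonsmooth data. Their argument uses the Clarke gradient of a maximum function, Kuratowski limits of the index sets, and a Carathéodory decomposition at each iterate whose indices are followed to the limit.

Our aim is a simpler proof of the theorem of [10], under the smoothness and boundedness conditions stated in Assumption 2.1 and (3.5). We append the value of each constraint to its gradient and evaluate all these vectors at the limit point. The weighted sums then lie in one fixed compact subset of $R^{n+1}$, and so does their limit. The first $n$ coordinates give stationarity. The last one gives complementarity and the bound $n$ on the number of constraints. No index or active set is followed along the iteration, and no nonsmooth analysis is used. Measures enter only to describe the convergence of the multipliers themselves.

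The ingredients are classical. Lemma 3.1 is a form of Carathéodory's theorem [8, Sect. 17], which we prove in full. The extended vectors generate the usual moment cone of the linearized problem (see [5]). Oustry and Cerulli [7] use a compact convex hull in a similar way for the dual of a convex SIP problem.

Section 2 recalls the SIP problem. Section 3 states the algorithm and proves its convergence. Two examples in Sect. 4 explain the form of the theorem, and Sect. 5 concludes. Throughout, $\nabla$ is the gradient with respect to $w$, $\|\cdot\|$ is the Euclidean norm, and $r_+=\max\{r,0\}$.

## 2 Reformulation of the OTS problem

When $G_y$ is nonsingular, the algebraic equation in (1.1) locally determines $y=q(x,\bar z)$. Let $\phi_t(\bar x,\bar z)$ be the solution of the resulting differential equation. Put $\Omega=[0,T]$ and $S=\{1,\dots,m\}\times\Omega$, and define

$$h(w,s)=h_i(w,t)=H_i\big(\phi_t(\bar x,\bar z),q(\phi_t(\bar x,\bar z),\bar z),\bar z\big),\qquad s=(i,t)\in S.$$

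With steady-state constraint functions $F^0,G^0,H^0$, the OTS problem becomes

$$\min_w f(w)\quad\text{s.t.}\quad F^0(w)=0,\quad G^0(w)=0,\quad H^0(w)\le0,\quad h(w,s)\le0\ \ (s\in S). \tag{2.1}$$

**Assumption 2.1** The functions $f,F^0,G^0,H^0$ are continuously differentiable, and $h$ and $\nabla h$ are continuous on $R^n\times S$.

This is the setting of [10], where the data are continuously differentiable, $G_y$ is nonsingular, and the trajectories are taken to exist on $[0,T]$. Below, $R^n$ may be replaced by any open set containing the closure of the iterates.

## 3 Iterative algorithm

### 3.1 Optimality conditions

Write $\xi=(w,\lambda,\mu,\gamma)$ and

$$L(\xi)=f(w)+\lambda^TF^0(w)+\mu^TG^0(w)+\gamma^TH^0(w).$$

The steady-state conditions define the closed set

$$D=\{\xi:\ F^0(w)=0,\ G^0(w)=0,\ H^0(w)\le0,\ \gamma\ge0,\ \gamma^TH^0(w)=0\}.$$

Let $\xi\in D$ satisfy $h(w,s)\le0$ for all $s\in S$. We call $\xi$ a *KKT point* of (2.1) if there are an integer $0\le p\le n$, indices $s_j\in S$ and numbers $u_j>0$ with

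$$\nabla L(\xi)+\sum_{j=1}^pu_j\nabla h(w,s_j)=0,\qquad h(w,s_j)=0\quad(j=1,\dots,p). \tag{3.1}$$

For such a feasible $\xi\in D$, we call $(\xi,\sigma)$ a *KKT pair* if $\sigma$ is a finite nonnegative Borel measure on $S$ with

$$\nabla L(\xi)+\int_S\nabla h(w,s)\,d\sigma=0,\qquad\int_Sh(w,s)\,d\sigma=0. \tag{3.2}$$

Grouping the indices by $i$ turns (3.1) into system (3.2) of [10]. Likewise, (3.2) is system (3.6) of [10], written with one measure on $\Omega$ for each $i$.

### 3.2 Iterative approach

For a finite set $\Omega_k\subset\Omega$, put $S_k=\{1,\dots,m\}\times\Omega_k$. The subproblem is to find $\xi\in D$ and $u=(u_s)_{s\in S_k}$ such that

$$\begin{cases}\nabla L(\xi)+\sum_{s\in S_k}u_s\nabla h(w,s)=0,\\ u_s\ge0,\quad h(w,s)\le0,\quad u_sh(w,s)=0\quad(s\in S_k).\end{cases} \tag{3.3}$$

Let $g(w)=\max_{s\in S}h(w,s)$. The following is Algorithm 3.1 of [10], with its inner counter suppressed and its Steps 4–6 merged.

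**Algorithm 3.1**

*Step 0.* Choose $\delta_0>0$, $\epsilon\in(0,1)$ and a finite set $\Omega_0\subset\Omega$ such that some $w$ satisfies $h(w,s)\le0$ on $S_0$. Set $k=0$.

*Step 1.* Compute a solution $(\xi,u)$ of (3.3). If $g(w)\le0$, stop.

*Step 2.* If $g(w)>\delta_k$, add to $\Omega_k$ a time $t$ with $\max_ih_i(w,t)>\delta_k$ and return to Step 1. Otherwise record $v^k=(\xi^k,u^k):=(\xi,u)$.

*Step 3.* Let $\delta_{k+1}$ be the first of $\epsilon\delta_k,\epsilon^2\delta_k,\dots$ that is smaller than $g(w^k)$. Form $\Omega_{k+1}$ from the times in $\Omega_k$ at which some $h_i(w^k,\cdot)$ vanishes, together with one time $t$ such that $\max_ih_i(w^k,t)>\delta_{k+1}$. Increase $k$ by one and return to Step 1.

Three remarks fix the meaning of the convergence theorem.

(i) We use only two properties of the recorded iterates: $v^k$ solves (3.3), and

$$h(w^k,s)\le\delta_k\le\epsilon^k\delta_0\qquad(s\in S). \tag{3.4}$$

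(ii) The length of $u^k$ varies with $k$. We call $\{v^k\}$ *bounded* if, for some $M$ and all $k$,

$$\|\xi^k\|\le M,\qquad\sum_{s\in S_k}u^k_s\le M. \tag{3.5}$$

If the sizes $|\Omega_k|$ are bounded, this is ordinary Euclidean boundedness. In general, the weak convergence assumed in the proof in [10] forces (3.5) along the subsequence used there. Example 4.1 shows that a Euclidean bound alone is insufficient.

(iii) As in [10], we identify $u^k$ with the measure $\sigma_k$ that has mass $u^k_s$ at $s$. Thus $v^k\to(\xi^*,\sigma^*)$ means that $\xi^k\to\xi^*$ and that $\int\psi\,d\sigma_k\to\int\psi\,d\sigma^*$ for every continuous $\psi$ on $S$. We use the standard selection theorem: a sequence of nonnegative Borel measures of bounded total mass on a compact metric space has a subsequence converging in this sense to a nonnegative Borel measure [2, Theorem 5.1, after normalization].

### 3.3 Global convergence

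**Lemma 3.1** *Let $A\subset R^d$ be nonempty and compact, and let $C$ be the set of finite sums $\sum_ju_ja_j$ with $a_j\in A$, $u_j\ge0$ and $\sum_ju_j\le M$. Then every point of $C$ is such a sum, possibly empty, with positive $u_j$ and linearly independent $a_j$. Moreover, $C$ is compact.*

*Proof* Take a representation with the fewest terms, so that all $u_j>0$. Suppose that $\sum_jc_ja_j=0$ with $c\ne0$. Changing the sign of $c$ if necessary, we have $\sum_jc_j\ge0$, and then some $c_j$ is positive. With $\tau=\min\{u_j/c_j:c_j>0\}$, the weights $u_j-\tau c_j$ are admissible and represent the same point. One of them is zero, which contradicts minimality.

Hence $d$ terms always suffice, and $C$ is a continuous image of the compact set $\{u\in R^d_+:\sum_ju_j\le M\}\times A^d$. □

**Theorem 3.1** *Let Assumption 2.1 hold, and suppose that Algorithm 3.1 generates an infinite sequence $\{v^k\}$ that is bounded in the sense of (3.5). Then:*

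(i) *every accumulation point of $\{\xi^k\}$ is a KKT point of (2.1);*

(ii) *$\{v^k\}$ has a convergent subsequence, and the limit of every convergent subsequence is a KKT pair.*

*Proof* Let $\xi^k\to\xi^*$ along a subsequence, and take all limits along it. Then $\xi^*\in D$, and (3.4) gives $h(w^*,s)\le0$ on $S$. Define vectors in $R^{n+1}$ by

$$a(w,s)=\begin{pmatrix}\nabla h(w,s)\\ h(w,s)\end{pmatrix},\qquad b(\xi)=\begin{pmatrix}-\nabla L(\xi)\\0\end{pmatrix}.$$

By (3.3), $\sum_su^k_s\,a(w^k,s)=b(\xi^k)$. Replacing $w^k$ by $w^*$ changes this sum by at most $M\max_{s\in S}\|a(w^k,s)-a(w^*,s)\|$. This bound tends to zero because $a$ is uniformly continuous on compact sets. Therefore

$$\sum_{s\in S_k}u^k_s\,a(w^*,s)\longrightarrow b(\xi^*). \tag{3.6}$$

(i) The sums in (3.6) lie in the compact set $C$ of Lemma 3.1 for $A=a(w^*,S)$. Hence $b(\xi^*)\in C$, and

$$b(\xi^*)=\sum_{j=1}^pu_j\,a(w^*,s_j)$$

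with positive weights and linearly independent vectors. The last coordinate reads $\sum_ju_jh(w^*,s_j)=0$, so feasibility forces every $h(w^*,s_j)$ to vanish. The independent vectors thus lie in $R^n\times\{0\}$, which gives $p\le n$. The first $n$ coordinates complete (3.1).

(ii) A convergent subsequence exists by (3.5), the Bolzano–Weierstrass theorem and the selection theorem. Along any such subsequence, the left side of (3.6) is the integral of the fixed continuous function $a(w^*,\cdot)$ against $\sigma_k$. Hence $\int_Sa(w^*,s)\,d\sigma^*=b(\xi^*)$, which is (3.2). □

The proof applies unchanged if only a subsequence of $\{v^k\}$ is bounded. If the sizes $|\Omega_k|$ are bounded, the selection theorem is unnecessary. In that case $|\Omega_k|$ is constant along a subsequence on which $v^k$ and the times in $\Omega_k$ converge as ordinary vectors, and their limits define $\sigma^*$.

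The theorem needs no analysis of the inner loop, since an infinite sequence of recorded iterates means that every inner loop has ended. For completeness we also prove the termination statement contained in the proof in [10], by the classical cutting-plane argument (compare [3]).

**Proposition 3.1** *Under Assumption 2.1, the loop between Steps 1 and 2 cannot generate an infinite bounded sequence of points $w$ for a fixed $k$.*

*Proof* Let $w_1,w_2,\dots$ be such a sequence. After $w_l$ is computed, an index $s_l$ with $h(w_l,s_l)>\delta_k$ enters $S_k$, so $h(w_r,s_l)\le0$ for all $r>l$. Any two of the functions $h(w_l,\cdot)$ are therefore more than $\delta_k$ apart in the maximum norm. But they converge uniformly along any convergent subsequence of $\{w_l\}$, a contradiction. □

Consequently, if all the solutions computed in Step 1 form an infinite bounded sequence, then infinitely many of them are recorded and Theorem 3.1 applies to these.

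## 4 Examples

Both examples have $n=4$, $m=1$ and $w=(\bar x,\bar y,\alpha,\beta)$, with control $\bar z=(\alpha,\beta)$. We take

$$f=-\bar y,\quad F^0=\bar x,\quad G^0=\bar y-\beta,\quad H^0=-1,\quad F=1,\quad G=y-\beta,$$

so that $\phi_t=\bar x+t$. Define the smooth function $\theta(\alpha)=3^{1-1/\alpha^2}$, with $\theta(0)=0$. The parameters are $\delta_0=1$ and $\epsilon=1/9$. Put

$$\alpha_k=(k+1)^{-1/2},\qquad w^k=(0,0,\alpha_k,0),\qquad(\lambda^k,\mu^k,\gamma^k)=(0,1,0).$$

Then $\xi^k\in D$, $\theta(\alpha_k)=3^{-k}$ and $\nabla L(\xi^k)=-e_4$, where $e_4=(0,0,0,1)^T$.

**Example 4.1** (A Euclidean bound is insufficient) Let $T=1$, $\Omega_0=\{1\}$ and $H=\alpha\beta+(\theta(\alpha)-x)_+^2$. Then

$$h(w,t)=\alpha\beta+(\theta(\alpha)-\bar x-t)_+^2,\qquad h(w^k,t)=(3^{-k}-t)_+^2,$$

and Assumption 2.1 holds. Suppose that $\delta_k=9^{-k}$ and $\Omega_k=\{1,3^{-1},\dots,3^{-k}\}$, as is true for $k=0$. Each of these $k+1$ times is active at $w^k$, with gradient $\alpha_ke_4$. Since $(k+1)\alpha_k^2=1$, the multiplier $u^k=(\alpha_k,\dots,\alpha_k)$ solves (3.3) together with $\xi^k$.

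We have $g(w^k)=9^{-k}=\delta_k$, so this solution is recorded. Step 3 sets $\delta_{k+1}=9^{-k-1}$ and keeps all the times. It may add $3^{-k-1}$, because $h(w^k,3^{-k-1})=4\delta_{k+1}$. By induction, $\{v^k\}$ is a run of Algorithm 3.1.

Here $\|v^k\|^2=\alpha_k^2+2\le3$ and $w^k\to0$. However, $\nabla h(0,t)=0$ for all $t\in\Omega$, so stationarity at $w=0$ would require

$$(\lambda,\ \mu-1,\ 0,\ -\mu)=0.$$

This is impossible, so no choice of multipliers makes the limit stationary. The total mass of $u^k$ is $\sqrt{k+1}$, in violation of (3.5).

**Example 4.2** (The limiting multiplier may have more than $n$ atoms) Let $T=5$, $\Omega_0=\{1,2,3,4,5\}$ and $H=\beta+(\theta(\alpha)-x)_+^2$. The function $h(w^k,\cdot)$ has the same formula as before, and every active gradient now equals $e_4$. Give weight $1/5$ to each time in $\Omega_0$ and weight zero to every later time. The same induction yields a run of the algorithm, and this run satisfies (3.5).

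The measures $\sigma_k$ are constant and have five atoms, while $n=4$. Thus the multiplier in part (i) of Theorem 3.1 cannot always be the limit found in part (ii).

## 5 Final comments

For continuously differentiable data and iterates bounded as in (3.5), the convergence theorem of [10] follows from the single relation (3.6). Its finite form needs only the elementary Lemma 3.1, and its measure form follows from the definition of weak convergence and the selection theorem. The examples show that the mass bound cannot be relaxed to a Euclidean one and that the two forms must be stated separately. As in [10], boundedness of the iterates and solvability of the subproblems remain hypotheses.
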